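# The Sample Complexity of Learning Sparse Attention Patterns by Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention heads acquire sparse patterns one after another, and experiments show that fewer patterns appear when data is scarce. We determine how much data a pattern needs in the multi-head regression model of Yüksel, Alvarez Lucendo and Flammarion, with values and attention logits trained jointly by gradient flow on $n$ sequences of length $T$. The threshold is $n\asymp T^{1/3}$. Below it, the logits barely move at any time of training, whatever the labels. Above it, for $n\ll\sqrt T$ and with probability approaching one as heads are added, the flow recovers a pattern of a generic sparse linear target. For orthogonal features and noiseless labels, we follow the exact dynamics from random initialization to interpolation. A pattern of strength $m$ receives its own head if $m^2\gg T/n^3$ and is never learned if $m^2\ll T/n^3$. The final excess risk is of order $T/n^3$. Slowing down the values lowers the threshold to polylogarithmic in $T$.

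## 1 Introduction

The circuits found in a trained transformer depend on the size of its training set. Yüksel et al. (2026) observe this on a task in which several groups of past positions influence the next token. Heads specialize to these groups in stages, and smaller datasets complete fewer stages. Their theory concerns idealized reductions of the population dynamics, so it does not cover this effect. How many sequences does training need to form an attention pattern, and what stops it when there are too few?

Two benchmarks frame the question. A search over sparse supports finds the relevant positions from $O(\log T)$ sequences, and norm-bounded attention has a similarly small capacity (Edelman et al., 2022). Minimum-norm linear regression needs order $T$ sequences. An attention layer can implement either solution, so its sample complexity is decided by the training dynamics.

We show that gradient flow matches neither benchmark. Training is a race between *selection*, in which a few relevant logits grow, and *memorization*, in which all the other logits move slightly. If the values are trained at $\eta$ times the rate of the logits, the winner is determined by
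$$\epsilon=\sqrt{\eta T/n^3}.\tag{1}$$
Our results concern the exact flow on the empirical loss. We use no frozen parameters, fresh samples or regularization.

- **A lower bound for all labels and all times.** If $n\ll(\eta T)^{1/3}$, attention stays at its initial value and test predictions vanish throughout training (Theorem 1).
- **A matching upper bound.** If $n\gg(\eta T)^{1/3}$, the flow recovers a pattern of a generic sparse linear target (Theorem 2).
- **All stages from random initialization.** For orthogonal features, groups are assigned to heads by an explicit greedy matching, and we determine the plateau lengths (Theorem 3).
- **The number of stages and the learning curve.** Without noise, training ends with exactly the patterns stronger than $\epsilon$, and with excess risk of order $\epsilon^2$ (Theorem 4).

## 2 Sparse Patterns from Finite Data

### 2.1 The Regression Model

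Let $I(1),\dots,I(h)$ be disjoint nonempty groups of positions with union $W$. The label of a sequence $x_1,\dots,x_T\in\mathbb R^d$ is
$$y=\sum_{i\in W}G_ix_i+\nu x_0,\qquad G_i=m_jO_j\ \text{ for } i\in I(j).$$
Here $x_0$ is noise, $m_j>0$ and $\|O_j\|^2=d$. Matrix norms and inner products are Frobenius unless marked otherwise, and $G_i=0$ for the other positions. Every nonzero linear target with finitely many relevant positions has this form.

**Assumption 1.** The vectors $x_0,\dots,x_T$ are i.i.d. from a fixed centered sub-Gaussian law with identity covariance.

The model has $H$ heads, with values $V_k\in\mathbb R^{d\times d}$ and attention weights $s_k=\mathrm{softmax}(q_k)\in\mathbb R^T$:
$$y_\theta(X)=\sum_{i=1}^TP_ix_i,\qquad P_i=\sum_{k=1}^Hs_{ik}V_k .$$
Given $n$ independent examples $(X^a,y^a)$, we run
$$\dot V_k=-\eta\nabla_{V_k}\hat{\mathcal L},\qquad \dot q_k=-\nabla_{q_k}\hat{\mathcal L},\qquad \hat{\mathcal L}=\frac1{2n}\sum_{a=1}^n\|y^a-y_\theta(X^a)\|^2 .$$
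Plain gradient flow is $\eta=1$. The excess risk is $\mathcal R=\frac12\sum_{i=1}^T\|P_i-G_i\|^2$, and $\mathcal R_0$ is its value at the zero predictor.

We let $T\to\infty$ with $d$, $H$, the groups and the $O_j$ fixed. We write $a\ll b$ for $a/b\to0$. In the theorems, $o$, $O$ and $\Theta$ hold in probability.

### 2.2 Two Ways to Fit the Training Set

The following heuristic explains (1). Take $d=H=1$. Near uniform attention, $P_i\approx V(1+q_i)/T$, so the layer behaves like a two-layer linear network and moves toward the minimum-norm interpolant. That interpolant has norm about $\sqrt{n/T}$ and a coefficient of order $n/T$ at a relevant position.

Training keeps $V^2\approx\eta\|q\|^2$, so $|V|\approx(\eta nT)^{1/4}$ at interpolation. The relevant logit is then of order $n/|V|=\epsilon^{-1/2}$. If this is small, the residual disappears before the softmax becomes nonlinear.

## 3 Training Dynamics on the Empirical Loss

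### 3.1 Attention Is Frozen Below the Threshold

**Theorem 1.** Let the tokens satisfy Assumption 1, and let the labels be arbitrary with $\frac1n\sum_a\|y^a\|^2=O(1)$. Let the initialization be independent of the data, with $\|V_k(0)\|=O(\sqrt\eta)$ and logits i.i.d. from a fixed bounded law. If $\eta\le1$, $n^3\ll\eta T$ and $n\log^2T\ll\eta T$, then
$$\sup_{t\ge0}\max_{i,k}|q_{ik}(t)-q_{ik}(0)|=o(1),\qquad \sup_{t\ge0}\sum_i\|P_i(t)\|^2=o(1).$$
If the initialization has a density, then also $\lim_{t\to\infty}\hat{\mathcal L}(t)=0$ with probability $1-o(1)$.

For $\eta=1$, the only condition is $n\ll T^{1/3}$. On our task, the theorem gives $\mathcal R(t)=\mathcal R_0+o(1)$ uniformly in time, so neither early stopping nor longer training helps. It covers the initialization with zero values and uniform random logits used by Yüksel et al. (2026).

The proof writes the dynamics as a preconditioned flow on a linear network. The difficulty is that approximate conservation laws could drift over an infinite horizon. We exclude this with a bound on path length that is independent of $n$ and $T$ (Lemma 1).

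### 3.2 A Pattern Emerges Above the Threshold

**Assumption 2.** We have $q_k(0)=0$ and $V_k(0)=\sigma\sqrt\eta\,\Gamma_k^0$. Here $\sigma>0$ is fixed, and the $\Gamma_k^0$ are standard Gaussian matrices, independent of each other and of the data.

**Assumption 3.** We have $\log^2T\ll n\ll\sqrt T$ and $n/T\ll\eta\le1$.

Let $\gamma^2$ be the largest eigenvalue of $\mathrm{Cov}(y)$, and let $\Pi$ project onto its eigenspace. The *seed* of head $k$ is
$$\Gamma_k=\tfrac12\Pi(\sigma\Gamma_k^0+N),\qquad N=\frac1{\gamma\sqrt{nT}}\sum_{a=1}^n\ \sum_{i\in[T]\setminus W}y^a(x_i^a)^\top .\tag{2}$$
A head initially moves toward group $j$ when its *score* $b_{jk}=\langle\Gamma_k,O_j\rangle$ is positive. For independent standard Gaussians $Z_0,\dots,Z_H$, put
$$\pi_J=\mathbb P\big(\#\{k\in[H]:\sigma Z_k+Z_0>0\}<J\big).$$
For $\sigma=1$ and $J\le H$, exchangeability gives $\pi_J=J/(H+1)$. As $\sigma\to\infty$, $\pi_J$ tends to $\mathbb P(\mathrm{Bin}(H,1/2)<J)$.

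**Theorem 2.** Let Assumptions 1–3 hold, with $m_1,\dots,m_h,\nu$ fixed. Suppose that the nonzero matrices among $m_1\Pi O_1,\dots,m_h\Pi O_h$ are distinct. If $n^3\gg\eta T$, then, on an event of probability at least $1-\pi_1-o(1)$, there are a group $j$, a head $k$ and a time at which
$$s_{ik}V_k=G_i+o(1)\ \text{ for all } i\in I(j),\qquad \mathcal R=\mathcal R_0-\tfrac12\sum_{i\in I(j)}\|G_i\|^2+o(1).$$

No orthogonality is needed here. The proof uses the reciprocal weights $e^{-q_{ik}}$, which are affine functions of an accumulated residual. The values first grow along their seeds, until one reciprocal weight reaches nearly zero (Lemma 2). The corresponding head then aligns with that group and fits it (Lemmas 3–5).

### 3.3 Heads Specialize One at a Time

To follow every stage, we combine the scaled orthogonal features from the experiments of Yüksel et al. (2026) with the orthogonality assumption of their theory.

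**Assumption 4.** The $O_j$ are orthogonal matrices, and $\langle O_j,O_l\rangle=0$ for $j\ne l$. The strengths $1=m_1\ge\dots\ge m_h$ and the noise level $\nu$ may depend on $T$. We set $m_{h+1}=0$.

Fix $1\le J\le\min(h,H)$. Let $\mathcal E_J$ be the event that each group $j\le J$ has at least $J$ heads with positive score. Define pairs $(j_1,k_1),\dots,(j_J,k_J)$ by repeatedly maximizing $m_jb_{jk}$ over unused groups $j\le J$ and unused heads. Put
$$\gamma_p^2=\nu^2+\sum_{j\notin\{j_1,\dots,j_p\}}|I(j)|\,m_j^2 .$$

**Theorem 3.** Let Assumptions 1–4 hold, with $\epsilon\ll m_J$, $m_{J+1}\ll m_J$ and $\nu=O(m_J)$. Then $\mathbb P(\mathcal E_J)\to(1-\pi_J)^J$. On $\mathcal E_J$, there are times $0=t_0<t_1<\dots<t_J\le t_*$ with the following properties.

1. For $0\le p<J$, the training loss and the test loss both equal $(1+o(1))\,d\gamma_p^2/2$ on all but a vanishing fraction of $[t_p,t_{p+1}]$.
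2. The plateau lengths satisfy
$$t_1=\frac{1+o(1)}{2\gamma_0}\sqrt{\frac{nT}\eta}\,\log\frac Tn,\qquad t_{p+1}-t_p=\Theta\Big(\frac1{\gamma_p}\sqrt{\frac{nT}\eta}\Big)\quad(1\le p<J).$$
3. At time $t_*$, we have $\mathcal R=o(m_J^2)$. For $p\le J$ and $i\in I(j_p)$,
$$s_{ik_p}V_{k_p}=G_i+o(m_J),\qquad Ts_{ik_p}=\Theta\Big(\frac{Tm_{j_p}}{n\epsilon}\Big)\to\infty .$$
All other attention weights are $\Theta(1/T)$. Those outside the first $J$ groups are $(1+o(1))/T$.

The flow thus selects the disjoint decomposition, with one head for each learned group, although the same function has many other decompositions. The proof is an induction over stages. Once a head fits a group, the corresponding residual vanishes and the competing heads stop advancing on it. Orthogonality keeps the winner from advancing on any other group.

### 3.4 Dataset Size Sets the Number of Stages

**Theorem 4.** Let Assumptions 1–4 hold, and suppose that
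$$\max(m_{J+1},\nu)\ll\sqrt{\eta T/n^3}\ll m_J .$$
On $\mathcal E_J$, the training loss tends to zero, and part 3 of Theorem 3 holds uniformly over all $t\ge t_*$. Moreover, uniformly over these times,
$$\mathcal R(t)=\Theta(\eta T/n^3).$$

Exactly $J$ stages are therefore completed, however long training continues. Pattern $j$ requires $(\eta T/m_j^2)^{1/3}$ sequences. For $\eta=1$, fixed strengths and no noise, the excess risk stays at $\mathcal R_0$ when $n\ll T^{1/3}$. On $\mathcal E_h$, it ends at $\Theta(T/n^3)$ when $T^{1/3}\ll n\ll T^{1/2}$.

The choice $\eta=n^2/T$ instead gives risk $\Theta(1/n)$ as soon as $n\gg\log^2T$. The polynomial threshold is thus caused by the optimizer, since the same architecture can learn from far fewer examples.

## 4 Related Work and Discussion

**Attention dynamics.** Our model and question come from Yüksel et al. (2026). Zucchet et al. (2025) linearize its single-head population version, obtain a plateau of length nearly linear in $T$, and show that repetition shortens it. Theorem 3 gives a related effect for a repeatedly used finite dataset. Wang et al. (2024) prove that population gradient descent learns sparse token selection. Sagitova et al. (2026) study head specialization under online learning. Vashisht and Ramaswamy (2026) show that faster query-key learning sharpens attention.

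**Dataset size.** The closest result on data-dependent stages is by Catteau et al. (2026). They derive a cascade of specialization transitions for regularized empirical risk minimizers, using the replica method with fixed sequence length and identity values. Lavie et al. (2026) find a transition for a copy head in a Bayesian model. Barnfield et al. (2025) analyze a few gradient steps in a proportional limit, and Sakamoto and Sato (2024) prove benign overfitting for token selection. To our knowledge, matching bounds in the context length were not previously known for jointly trained softmax attention.

**Techniques.** Describing stages by accumulated gradients that reach thresholds follows Berthier (2023), Pesme and Flammarion (2023), and Kunin et al. (2025). The variables $e^{-q}$ appear in the polarization analysis of Varre et al. (2026). We use balancedness as in Du et al. (2018). Lemma 1 applies the length argument of Kurdyka (1998) and D'Acunto and Kurdyka (2006) after a reduction of dimension. The role of $\eta$ is analogous to that of the scale parameter in Woodworth et al. (2020).

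**Discussion.** Our theorems concern independent tokens, the squared loss and gradient flow. They do not cover the cross-entropy Markov-chain task or AdamW. The upper bounds leave out $n\gtrsim\sqrt T$ and the critical case $m_j\asymp\epsilon$, and they need spare heads for a success probability close to one.

In our regime, a learned pattern is a tall spike over a flat background, and its total attention mass still vanishes. Large values compensate for the small mass, so a head can be fully specialized while its attention has high entropy.

## 5 Conclusion

Gradient flow on multi-head positional attention begins to generalize at $n\asymp T^{1/3}$, where selection overtakes memorization. For orthogonal features, the same comparison determines which patterns are learned and the final risk. Finding the corresponding exponents for dependent tokens and adaptive optimizers remains open.

## References

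- N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153, 2025.
- R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 2023.
- L. Catteau, O. Duranthon, L. Zdeborová. Attention head specialization: phase transitions in sample complexity. arXiv:2611.26228, 2026.
- D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.*, 2006.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- B. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.
- D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
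- I. Lavie et al. Phase transitions in attention: a Bayesian theory of copy head emergence. arXiv:2606.12058, 2026.
- J. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads. arXiv:2603.03993, 2026.
- K. Sakamoto, I. Sato. Benign overfitting in token selection of attention mechanism. arXiv:2409.17625, 2024.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
- R. Vashisht, H. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
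- Z. Wang, S. Wei, D. Hsu, J. Lee. Transformers provably learn sparse token selection while fully-connected nets cannot. arXiv:2406.06893, 2024.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- O. K. Yüksel, R. Alvarez Lucendo, N. Flammarion. Incremental learning of sparse attention patterns in transformers. *ICML*, 2026. arXiv:2602.19143.
- N. Zucchet, F. D'Angelo, A. Lampinen, S. Chan. The emergence of sparse attention. arXiv:2505.17863, 2025.

## Organization of the Appendix

- Appendix A rescales the dynamics.
- Appendix B.1 proves Theorem 1.
- Appendices B.2–B.4 develop the estimates above the threshold.
- Appendices B.5 and B.6 prove Theorems 2–4.

## A Rescaled Dynamics

Let $\mathbf X_i=n^{-1/2}[x_i^1\cdots x_i^n]\in\mathbb R^{d\times n}$ for $0\le i\le T$, and define $\mathbf Y$ likewise. Put
$$\beta=n\epsilon=\sqrt{\eta T/n},\qquad U_k=V_k/\beta,\qquad D_k=n\sum_{i=1}^Ts_{ik}\mathbf X_i,\qquad E=\mathbf Y-\epsilon\sum_kU_kD_k .$$
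Then $\hat{\mathcal L}=\frac12\|E\|^2$. In the time $u=\beta t/T$, the flow is exactly
$$\frac{dU_k}{du}=ED_k^\top,\qquad \frac{dq_{ik}}{du}=Ts_{ik}\langle U_k^\top E,\ \mathbf X_i-D_k/n\rangle .\tag{3}$$
It exists for all time, because the initial loss bounds $\int\|\dot\theta\|^2dt$.

We use Bernstein's inequality and the following covariance bound (Vershynin, 2018, Theorem 4.6.1). Let $v_1,\dots,v_T\in\mathbb R^p$ be independent, centered and isotropic, with bounded sub-Gaussian norms and $p\le T$. For $0\le x\le\sqrt T$, with probability at least $1-2e^{-x^2}$,
$$\Big\|\frac1T\sum_iv_iv_i^\top-I\Big\|_{\rm op}\le C\,\frac{\sqrt p+x}{\sqrt T}.\tag{4}$$
This applies to $\sqrt n\,\mathbf X_i$, viewed as vectors in $\mathbb R^{dn}$.

## B Deferred Proofs

### B.1 Below the Threshold

**Lemma 1.** Let $f(\mathsf U,\mathsf D)=\frac12\|Y-\mathsf U\mathsf D\|^2$ on $\mathbb R^{d\times dH}\times\mathbb R^{dH\times n}$. For each $R$ there is $\ell(R)<\infty$, independent of $n$ and $Y$, with the following property. Every $C^1$ curve in the ball of radius $R$ that satisfies $-\dot f\ge\frac12\|\nabla f\|^2$ has $\int\|\nabla f\|\le\ell(R)$.

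*Proof.* Let $\Phi(v)$ be the minimum of $\|\nabla f\|$ on the part of the closed ball where $f=v$. Multiplying $Y$ and $\mathsf D$ on the right by an orthogonal matrix preserves $f$, $\|\nabla f\|$ and the ball. We may therefore put $Y$ in the first $d$ columns. A rotation of the other columns then puts any $\mathsf D$ in the first $d+dH$ columns. In computing $\Phi$, we may thus assume $n\le d+dH$.

By semialgebraic choice, there is a minimizer $\vartheta(Y,v)$ that is semialgebraic in $(Y,v)$. By the monotonicity and uniform finiteness theorems (van den Dries, 1998), the range of $v$ splits into finitely many points and open intervals on which every coordinate of $\vartheta$ is $C^1$ and monotone. Their number is bounded independently of $Y$. Hence $\int\|\partial_v\vartheta\|\,dv$ is bounded in terms of $R,d,H$.

Differentiating $f(\vartheta(Y,v))=v$ gives $1\le\Phi(v)\|\partial_v\vartheta\|$, so $\int dv/\Phi(v)$ obeys the same bound. Wherever $\nabla f\neq0$ along the curve, $\|\nabla f\|\le-2\dot f/\Phi(f)$. A change of variables finishes the proof. ∎

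**Proof of Theorem 1.** Let $\mathsf U=\sqrt\epsilon\,[U_1\cdots U_H]$, and let $\mathsf D$ stack the blocks $\sqrt\epsilon D_k$ vertically. Then $\hat{\mathcal L}=f(\mathsf U,\mathsf D)$ with $Y=\mathbf Y$. Initially $\mathsf U=o(1)$. Also $\mathbb E\|\mathsf D(0)\|^2=O(\epsilon n^2/T)=O(\sqrt{\eta n/T})=o(1)$.

Since $dD_k=n\sum_is_{ik}(\mathbf X_i-D_k/n)\,dq_{ik}$, equation (3) gives
$$\frac{d\mathsf U}{du}=-\nabla_{\mathsf U}f,\qquad \frac{d\mathsf D_k}{du}=-\mathcal J_k^*\mathcal J_k\nabla_{\mathsf D_k}f,\qquad \mathcal J_kA=\big(\sqrt{nT}\,s_{ik}\langle A,\mathbf X_i-D_k/n\rangle\big)_{i\le T}.$$
Bernstein's inequality gives $\max_i\|\mathbf X_i\|^2=O(1+\log T/n)$. The hypotheses say that $\epsilon\to\infty$ and $\beta\gg\log T$. So there is a sequence $\varsigma\to0$ with $\epsilon^{-1/2}\max_i\|\mathbf X_i\|\le\varsigma$ with probability $1-o(1)$.

Fix a large $R$. Stop the flow when $\|(\mathsf U,\mathsf D)\|=R$ or when some logit has moved by $\sqrt\varsigma$. Before this time, $s_{ik}=(1+o(1))s_{ik}(0)=O(1/T)$. The term $D_k/n$ contributes $O(\|D_k\|/\sqrt n)=o(1)$ to $\mathcal J_k$ in operator norm. Applying (4) to the normalized vectors $e^{q_{ik}(0)}\sqrt n\,\mathbf X_i$ gives
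$$\|\mathcal J_k^*\mathcal J_k-\lambda I\|_{\rm op}=o(1),\qquad \lambda=\frac{\mathbb Ee^{2q_{11}(0)}}{(\mathbb Ee^{q_{11}(0)})^2}\ge1 .$$
Lemma 1 therefore applies, and $\int\|\nabla f\|\,du\le\ell(R)$. By (3), every logit moves by $O(\varsigma\ell(R))=o(\sqrt\varsigma)$.

The derivative of $\lambda\mathsf U^\top\mathsf U-\mathsf D\mathsf D^\top$ has norm $o(1)\|\nabla f\|$, so this matrix remains $o(1)$. As the loss decreases,
$$\lambda\|\mathsf U^\top\mathsf U\|^2=\|\mathsf U\mathsf D\|^2+o(1)\le4\|\mathbf Y\|^2+o(1).$$
This bounds $\mathsf U$ and $\mathsf D$ independently of $R$. For large $R$, the flow is thus never stopped. Hence $\|V_k\|^2=O(\sqrt{\eta nT})$ and $\sum_i\|P_i\|^2=O(\sqrt{\eta n/T})$ at all times.

The trajectory has finite length, so it converges to a critical point. There, $\theta\mapsto(\mathsf U,\mathsf D)$ is a submersion, and so $\nabla f=0$. Suppose that $E\ne0$. Then $\mathsf U^\top E=0$ forces $\operatorname{rank}\mathsf U<d$, and some unit vector $b$ has $\mathsf Ub=0$. Let $a,v$ be top left and right singular vectors of $E$. In the direction $(\alpha ab^\top,bv^\top)$, the second derivative of $f$ is
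$$\alpha^2\|\mathsf D^\top b\|^2-2\alpha\|E\|_{\rm op},$$
which is negative for small $\alpha>0$. The limit is then a strict saddle of $\hat{\mathcal L}$. By the center-stable manifold theorem, the initial points that converge to strict saddles form a Lebesgue-null set (see Lee et al., 2019). ∎

### B.2 The Residual Clock and the Reciprocal Weights

From now on, we are in the setting of Theorem 2, 3 or 4. Thus $\epsilon\to0$, $\beta\to\infty$ and $\gamma=\Theta(1)$. The matrix $\Sigma=\mathrm{Cov}(y)/\gamma^2$ does not depend on $T$, and it equals $I$ under Assumption 4. Put
$$d_*=\operatorname{tr}\Sigma,\quad \xi=\sqrt{n/T},\quad \zeta=\sqrt{\log T/n},\quad \rho=\|E\|/\sqrt{d_*},\quad F=E/\rho,\quad F_0=\sqrt{d_*}\,\mathbf Y/\|\mathbf Y\| .$$
The function $\rho$ is nonincreasing. It stays positive at finite times, because points with $E=0$ are equilibria.

Define a clock by $d\tau=\rho\,du$, started at $\tau_0=\log\xi$. It runs over an interval $[\tau_0,\tau_\infty)$. If $\tau_\infty<\infty$, then $\rho\to0$ as $t\to\infty$. Primes denote derivatives in $\tau$. With $g_{ik}=\langle U_k,F\mathbf X_i^\top\rangle$ and $\bar g_k=\sum_is_{ik}g_{ik}$, we have
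$$U_k'=FD_k^\top,\qquad q_{ik}'=Ts_{ik}(g_{ik}-\bar g_k),\qquad -d_*\rho'=\epsilon\sum_k\|U_k'\|^2+\frac\beta T\sum_k\|q_k'\|^2 .\tag{5}$$

Let $r_{ik}=e^{-q_{ik}}$ and $z_k=\frac1T\sum_i1/r_{ik}$, so that $s_{ik}=1/(Tz_kr_{ik})$. The logits of each head sum to zero, so $z_k\ge1$ by Jensen's inequality. Define $\Lambda_k$ and $\mu_k$, both zero at $\tau_0$, by $\Lambda_k'=U_k^\top F/z_k$ and $\mu_k'=\bar g_k/z_k$. Then
$$r_{ik}'=-(g_{ik}-\bar g_k)/z_k,\qquad r_{ik}=1+\mu_k-\langle\Lambda_k,\mathbf X_i\rangle .\tag{6}$$

Below, $i\notin W$ means $i\in[T]\setminus W$. Let $B_k=n\sum_{i\notin W}s_{ik}\mathbf X_i$, with initial value $B^0$. With probability $1-o(1)$, the following bounds hold.

- **(C1)** $\|\mathbf X_i\mathbf X_l^\top-\mathbf 1_{i=l}I\|\le C\zeta$ for all $0\le i,l\le T$.
- **(C2)** $\|\frac nT\sum_{i\notin W}\mathbf X_i\otimes\mathbf X_i-I\|_{\rm op}\le C\xi$.
- **(C3)** $\|B^0\|\le Cn/\sqrt T$.
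- **(C4)** $\|F_0F_0^\top-\Sigma\|=o(1/\log T)$.

They follow, in order, from Bernstein's inequality, (4), the law of large numbers, and Chebyshev's inequality with $n\gg\log^2T$.

By (6), $(1+\mu_k)/r_{ik}=1+\langle\Lambda_k,\mathbf X_i\rangle/r_{ik}$. Multiply by $\frac nT\mathbf X_i$, sum over $i\notin W$, and use (C2). If $\theta_k=\max_{i\notin W}|r_{ik}-1|\le1/2$, this gives
$$z_k(1+\mu_k)B_k=B^0+\Lambda_k+O\big((\theta_k+\xi)\|\Lambda_k\|\big).\tag{7}$$

**Reduction to deterministic sequences.** By the central limit theorem, $N$ converges in law to a matrix with independent $\mathcal N(0,\Sigma)$ columns, independent of the $\Gamma_k^0$. Some $\Pi O_j$ is nonzero, so some score is positive with probability at least $1-\pi_1-o(1)$. Under Assumption 4, the limiting scores of different groups are independent, which gives $\mathbb P(\mathcal E_J)\to(1-\pi_J)^J$.

It suffices to prove each remaining claim along a further subsequence of any subsequence. We may thus assume that all ratios among $m_1,\dots,m_h$, and all $\nu/m_j$, converge in $[0,\infty]$. By Skorokhod representation, we may also assume that, almost surely, $N$ and the $\Gamma^0_k$ converge and (C1)–(C4) hold eventually. Fix such a realization, and let $\Gamma_k$ and $b_{jk}$ now denote the limits. Almost surely, every $\Gamma_k\ne0$. Positive constants $c,C$ may depend on the realization, but not on $T$.

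A pair $(j,k)$ *fires* at the first time that $\min_{i\in I(j)}r_{ik}=\xi$. A group is unfired if none of its pairs has fired. Let $\hat\tau_p$ be the $p$-th firing time. For an unfired pair and $i\in I(j)$,
$$ns_{ik}\le\xi,\qquad \beta s_{ik}\le\epsilon\xi .\tag{8}$$

### B.3 Growth Along the Seeds

**Lemma 2.** Fix $\bar\tau\in\mathbb R$. Uniformly for $\tau\le\min(\hat\tau_1,\bar\tau)$ and over $i,k$, we have $\rho=\gamma+o(1)$, $\mu_k=o(1)$, and
$$U_k=e^\tau\Gamma_k+o(1),\qquad \Lambda_k=e^\tau\Gamma_k^\top F_0+o(1),\qquad r_{ik}=1-e^\tau\langle\Gamma_k,G_i\rangle/\gamma+o(1).$$

*Proof.* Fix a large $M$. Work until one of the bounds $\|U_k\|\le Me^\tau$, $|\mu_k|\le1/2$, $\theta_k\le1/2$ fails. Then $\Lambda_k$, $g_{ik}$ and $r_{ik}-1$ are $O(e^\tau)$.

For $i\in W$, we claim that $ns_{ik}\le\xi^2/r_{ik}=O(\xi e^\tau)$. If $r_{ik}\ge1/2$, this follows from $e^\tau\ge\xi$. Otherwise $e^\tau\ge c$, and it follows from $r_{ik}\ge\xi$. By (7) and (C3), $D_k=O(e^\tau+n/\sqrt T)$. Hence $\rho=\gamma+o(1)$, so the clock does not stop, and
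$$F-F_0=O\big(\epsilon e^\tau(e^\tau+n/\sqrt T)\big)=o(e^\tau).$$
Now (C1) gives $g_{ik}=o(e^\tau)$ for $i\notin W$. Therefore $\bar g_k$, $\mu_k$, $\theta_k$ and $z_k-1$ are all $o(e^\tau)$. Using (7) again,
$$D_k=(1+o(e^\tau))B^0+\Lambda_k+o(e^{2\tau})+O(\xi e^\tau).$$

Put $N_k=F_0(B^0+\Lambda_k)^\top$. We have $F_0(B^0)^\top=(1+o(1))\xi N$ and $\epsilon n^2/T\le\xi=o(1/\log T)$. Together with (C4), these estimates give
$$U_k'=N_k+\mathrm{err},\qquad N_k'=\Sigma U_k+\mathrm{err},\qquad \Lambda_k'=U_k^\top F_0+\mathrm{err},$$
where each error is $o(e^{2\tau}+e^\tau/\log T)$. The interval has length $O(\log T)$, so $\int e^{-\tau}\|\mathrm{err}\|\,d\tau=o(1)$.

Since $\|\Sigma\|_{\rm op}=1$, the propagator of the unperturbed system over a time $x\ge0$ has norm $O(e^x)$. Variation of constants gives $U_k=\bar U_k+o(e^\tau)$, where
$$\bar U_k''=\Sigma\bar U_k,\qquad \bar U_k(\tau_0)=\xi\sigma\Gamma_k^0,\qquad \bar U_k'(\tau_0)=\xi N.$$
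The function $e^{-\tau}\bar U_k$ is bounded independently of $M$, and it tends to $\Gamma_k$ as $\tau-\tau_0\to\infty$. So none of the assumed bounds fails, and the formula for $U_k$ follows. Integration gives the formula for $\Lambda_k$. Finally, (6) and (C1) give the one for $r_{ik}$. ∎

### B.4 A Head Locks onto Its Group

Suppose that $\hat\tau_1=O(1)$. An interval $[\hat\tau_1,\hat\tau)$ of bounded length, with $\hat\tau\le\tau_\infty$, is *regular* if the following hold.

- **(R1)** The pairs that fire in it have distinct groups and distinct heads.
- **(R2)** When $(j,k)$ fires, $m_j\gg\epsilon$, $\rho\le Cm_j$, $\langle U_k,O_j\rangle\ge c$ and $\max_{i\in I(j)}r_{ik}=o(1)$.
- **(R3)** Except on a final part of length $o(1)$, some group with $m_j\gg\epsilon$ is unfired.

We verify these conditions in Appendix B.5. Write $W_0=W\cup\{0\}$, $G_0=\nu I$ and $P_0=0$, so that
$$E=\sum_{l\in W_0}(G_l-P_l)\mathbf X_l-\epsilon\sum_kU_kB_k .\tag{9}$$

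**Lemma 3.** On a regular interval, $\|U_k\|=\Theta(1)$, and $\Lambda_k$ and all $r_{ik}'$ are $O(1)$. The quantities $\theta_k$, $\mu_k$, $\bar g_k$, $z_k-1$ and $B_k-\Lambda_k$ are $o(1)$. Moreover, $\sum_{i\notin W}\|P_i\|^2=o(\epsilon^2)$, and
$$\Big(\sum_{l\in W_0}\|G_l-P_l\|^2\Big)^{1/2}=(1+o(1))\|E\|+O(\epsilon),\qquad F\mathbf X_i^\top=\mathbf 1_{i\in W}\frac{G_i-P_i}\rho+O\Big(\zeta+\frac\epsilon\rho\Big).\tag{10}$$
Fired pairs have $\beta s_{ik}=O(m_j)$. While a group with $m_j\gg\epsilon$ is unfired, $\rho\ge cm_j$.

*Proof.* Fix a large $M$. Work until one of the bounds $M^{-1}\le\|U_k\|\le M$, $|\mu_k|\le1/2$, $\theta_k\le1/2$ fails. They hold strictly at $\hat\tau_1$ by Lemma 2. Until then, $\Lambda_k$, $g_{ik}$ and $r_{ik}'$ are $O(1)$, and so is $B_k$ by (7). Thus (9) and (C1) give (10).

By (8), an unfired pair contributes $o(\epsilon)$ to $P_i$. With (10), this proves the last claim. For a fired pair, (R1), (R2) and (10) give $\beta s_{ik}U_k=P_i+o(\epsilon)=O(m_j)$. Since $\beta\to\infty$, the mass $s_{Wk}=\sum_{i\in W}s_{ik}$ is $o(1)$. Consequently
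$$\bar g_k=\frac1n\langle U_k^\top F,B_k\rangle+\sum_{i\in W}s_{ik}g_{ik}=o(1),$$
and $\mu_k=o(1)$.

By (R3) and (10), $\int|g_{ik}|\,d\tau=o(1)$ uniformly over $i\notin W$. Hence $\theta_k=o(1)$. The identity $z_k(1-s_{Wk})=\frac1T\sum_{i\notin W}1/r_{ik}$ gives $z_k=1+o(1)$. Then (7) and (C3) give $B_k=\Lambda_k+o(1)$. Also $\sum_{i\notin W}\|P_i\|^2=O(\beta^2/T)=o(\epsilon^2)$.

It remains to improve the bounds on $U_k$. By (5), $\frac12(\|U_k\|^2)'=n\bar g_k$ and $ns_{ik}g_{ik}=\frac nTq_{ik}'+ns_{ik}\bar g_k$. Therefore
$$(1-s_{Wk})\,\tfrac12(\|U_k\|^2)'=\langle U_k^\top F,B_k\rangle+\frac nT\sum_{i\in W}q_{ik}' .$$
The first term on the right is $\frac12(\|\Lambda_k\|^2)'+o(1)$, and it is bounded. For the second, the dissipation identity in (5) and Cauchy–Schwarz give
$$\frac nT\int|q_{ik}'|\,d\tau=O\Big(\frac n{\sqrt{T\beta}}\Big)=o(1).$$
By Lemma 2 and $\Sigma\Gamma_k=\Gamma_k$, we have $\|U_k\|=\|\Lambda_k\|+o(1)$ at $\hat\tau_1$. This equality thus persists. It follows that $\|\Lambda_k'\|\le\sqrt{d_*}\,\|\Lambda_k\|+o(1)$. Grönwall's inequality now bounds $\|\Lambda_k\|$ and $\|U_k\|$ above and below by positive constants independent of $M$. So none of the assumed bounds fails. ∎

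**Lemma 4.** Let $(j,k)$ fire at time $\hat\sigma$ in a regular interval, and put $w_i=\beta s_{ik}/m_j$ for $i\in I(j)$. After time $\hat\sigma+C\max_{i\in I(j)}r_{ik}(\hat\sigma)$, the pair is *locked*, meaning that all $w_i=\Theta(1)$. At such times, for any matrix $A$ and with $\Delta_i=A-w_iU_k$,
$$\frac{m_j}\rho\max_i\|\Delta_i\|\le C\frac{\sqrt{\epsilon|\rho'|}}{m_j}+C\max_i\Big\|F\mathbf X_i^\top-\frac{m_j}\rho\Delta_i\Big\|+o(1),\tag{11}$$
where the maxima are over $I(j)$. In particular,
$$\|G_i-P_i\|\le\rho\Big(C\frac{\sqrt{\epsilon|\rho'|}}{m_j}+o(1)\Big)+C\epsilon\qquad(i\in I(j)).\tag{12}$$

*Proof.* Drop the index $k$, and put $K=m_j/\rho\ge c$. By (5), (8), (10) and (R1),
$$U'=\frac{m_j}\epsilon\sum_{i\in I(j)}w_iF\mathbf X_i^\top+O(1),\qquad F\mathbf X_i^\top=K\big(O_j-w_iU+o(1)\big).\tag{13}$$
Let $\chi$ be the cosine of the angle between $U$ and $O_j$. By (R2), $\chi(\hat\sigma)\ge2c_0$ for some $c_0\in(0,1/4]$. The terms parallel to $U$ do not affect $\chi$, so
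$$\chi'=\frac{m_jK}{\epsilon\|U\|}\sum_iw_i\big(\sqrt d\,(1-\chi^2)+o(1)\big)+O(1)\ \ge\ \frac{cm_j}\epsilon\sum_iw_i-C\quad\text{when }|\chi|\le\tfrac12 .$$
In particular, $\chi\ge c_0$ for a time bounded below by a positive constant.

Put $\tilde w_i=zw_i=\beta/(Tm_jr_i)$. By (13), $g_i=K(\sqrt d\,\chi\|U\|-w_i\|U\|^2+o(1))$. So there is $c_1>0$ such that $\chi\ge c_0$ and $\tilde w_i\le c_1$ imply $r_i'\le-c$. As $r_i$ stays positive, every $\tilde w_i$ reaches $c_1$ within the stated time, and it stays there or above while $\chi\ge c_0$.

The region $\{\chi\ge c_0,\ \min_i\tilde w_i\ge c_1\}$ is forward invariant. Indeed, $\tilde w_i'>0$ on the face $\tilde w_i=c_1$, and $\chi'>0$ on the face $\chi=c_0$ because $m_j\gg\epsilon$. The upper bound on $w_i$ is in Lemma 3. This proves locking.

Each difference $\Delta_i-\Delta_l$ is parallel to $U$, so its norm is $|\langle\Delta_i-\Delta_l,U\rangle|/\|U\|$. Comparing $\Delta_i$ with the weighted average of the $\Delta_l$ gives
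$$\max_i\|\Delta_i\|\le C\Big\|\sum_iw_i\Delta_i\Big\|+C\max_i|\langle\Delta_i,U\rangle| .$$
Multiply by $K$, and replace $K\Delta_i$ by $F\mathbf X_i^\top$ on the right. This produces the middle term in (11). By (13) and (5), the remaining terms are at most
$$\frac C{m_j}\Big(\epsilon\|U'\|+\frac\beta T\|q'\|\Big)+o(1).$$
Since $\beta/T\le\epsilon$, the dissipation identity bounds the bracket by $C\sqrt{\epsilon|\rho'|}$. This proves (11). For (12), take $A=O_j$, and use (10) with $m_j\Delta_i=G_i-P_i+o(\epsilon)$. ∎

After group $j$ fires, $\rho\le Cm_j$. Hence, on any later interval of length $\delta$, Cauchy–Schwarz gives
$$\int\frac{\sqrt{\epsilon|\rho'|}}{m_j}\,d\tau\le C\sqrt{\delta\epsilon/m_j}.\tag{14}$$

**Lemma 5.** Suppose that $\hat\tau_p=O(1)$, that the first $p$ firings satisfy (R1) and (R2), and that all other pairs have $r_{ik}\ge c$ at $\hat\tau_p$. For every $\delta\to0$, the interval $[\hat\tau_1,\min(\hat\tau_p+\delta,\tau_\infty))$ is regular and contains no further firing. Moreover, there is a time $\tau_*\ge\hat\tau_p$, with $\tau_*=\hat\tau_p+o(1)$, at which one of the following holds:

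- $\rho\le\epsilon^2$;
- every fired pair is locked, and $\sqrt{\epsilon|\rho'|}=o(m_j)$ for every fired group.

In both cases, the fired groups have $G_i-P_i=o(\rho)+O(\epsilon)$ and $w_i=\Theta(1)$ at $\tau_*$.

*Proof.* Cut the interval at the next firing, if there is one. The resulting interval is regular. On it, $r_{ik}'=O(1)$, so no further pair can fire.

Choose $\delta\to0$ much larger than all locking delays and all ratios $\epsilon/m_j$ of fired groups. If $\tau_\infty\le\hat\tau_p+\delta$, then $\rho\to0$ and the first case occurs. Otherwise, (14) gives a time in $[\hat\tau_p+\delta/2,\hat\tau_p+\delta)$ at which the second case holds. The last claim follows from (10) and $\|U_k\|=\Theta(1)$ in the first case, and from Lemma 4 in the second. ∎

### B.5 The Sequence of Stages

**Proof of Theorem 2.** Work on the event that some score is positive. By the distinctness hypothesis, $m_jb_{jk}$ almost surely has a unique maximizer $(j,k)$. Put $\tau_1=\log(\gamma/(m_jb_{jk}))$.

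Since reciprocal weights are positive, Lemma 2 shows that this pair fires first, at time $\tau_1+o(1)$. It satisfies (R2), and all other pairs have $r\ge c$ at that time. Apply Lemma 5. At $\tau_*$, we have $s_{ik}V_k=P_i+o(1)=G_i+o(1)$ on $I(j)$. By (8) and Lemma 3, $\sum_{i\notin I(j)}\|P_i\|^2=o(1)$. ∎

**Proof of Theorem 3.** Treat the noise as a group with $I(0)=\{0\}$, $O_0=I$ and $m_0=\nu$. Put $\mathbf S_j=O_j\sum_{i\in I(j)}\mathbf X_i$. By (C1),
$$\mathbf S_j\mathbf S_l^\top=\mathbf 1_{j=l}\,|I(j)|\,I+o(1).$$
For $0\le p<J$, let $\mathcal A_p=\{j_1,\dots,j_p\}$ and $E_p=\sum_{j\notin\mathcal A_p}m_j\mathbf S_j$. Set $\kappa_j^p=\lim m_j/\gamma_p$ for $j\notin\mathcal A_p$, and $\kappa_j^p=0$ otherwise.

All groups $j>J$ have $\kappa_j^p=0$, while the strongest remaining group has $\kappa_j^p>0$. On $\mathcal E_J$, the maximum of $\kappa_j^pb_{jk}$ over unused groups $j\geq1$ and unused heads is therefore positive. Almost surely it has a unique maximizer, which is $(j_{p+1},k_{p+1})$ for large $T$.

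*The limit system.* Start from $\psi=e^\tau$ and $\phi_j=\kappa_j^0e^\tau$. During stage $p$, let
$$\phi_j'=\kappa_j^p\psi,\qquad \psi'=\sum_{j=0}^h|I(j)|\,\kappa_j^p\phi_j .$$
End this stage at the time $\tau_{p+1}$ when $\phi_{j_{p+1}}b_{j_{p+1}k_{p+1}}=1$.

On the remaining groups, $\kappa^{p-1}$ is a nonnegative multiple of $\kappa^p$. Hence, throughout stage $p$, the vector $(\phi_j)_{j\notin\mathcal A_p}$ is a multiple of $\kappa^p$. The multiplier grows at the positive, nondecreasing rate $\psi$. It follows that $\tau_1<\dots<\tau_J$ are finite and that each crossing has positive speed. All other pairs of unused groups and unused heads have $\phi_jb_{jk}<1$ up to and including the crossing.

*The induction.* We prove the following for $p=1,\dots,J$.

- **(a)** The first $p$ pairs to fire are $(j_l,k_l)$, $l\le p$. They fire at times $\tau_l+o(1)$ and satisfy (R2).
- **(b)** At $\hat\tau_p$, all other pairs have $r_{ik}\ge c$. Those with $j>J$ have $r_{ik}=1+o(1)$.
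- **(c)** At $\hat\tau_p$, every head other than $k_1,\dots,k_{p-1}$ satisfies
$$U_k=\psi\Gamma_k+o(1),\qquad \Lambda_k=\Gamma_k^\top\sum_j\phi_j\mathbf S_j+o(1).\tag{15}$$

Lemma 2 gives the case $p=1$. Assume the claims for some $p<J$, and put $\hat\tau=\min(\hat\tau_{p+1},\tau_{p+1}+1,\tau_\infty)$. Group $j_{p+1}$ is unfired before $\hat\tau$, so $[\hat\tau_1,\hat\tau)$ is regular. By Lemma 3, $\rho\ge cm_J\gg\epsilon$ there. In particular, $\hat\tau<\tau_\infty$.

Equations (8), (9), (12) and (14) give $\int_{\hat\tau_p}^{\hat\tau}\|F-E_p/\rho\|\,d\tau=o(1)$. The locking delay contributes only $o(1)$ to this integral, because the integrand is bounded by (10). Since $\|F\|=\sqrt d$ and $\|E_p\|=(\sqrt d+o(1))\gamma_p$, we obtain
$$\int_{\hat\tau_p}^{\hat\tau}\Big|\frac{\gamma_p}\rho-1\Big|\,d\tau=o(1),\qquad \int_{\hat\tau_p}^{\hat\tau}\Big\|F-\sum_j\kappa_j^p\mathbf S_j\Big\|\,d\tau=o(1).\tag{16}$$

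Consider a head $k$ that is matched to group $j$. By (12), (14) and $\rho\le Cm_j$, the distance from $U_k$ to the line spanned by $O_j$ has integral $o(1)$. For $i\in I(l)$ with $l\ne j$, equation (16) and $\langle O_j,O_l\rangle=0$ then give $\int|g_{ik}|\,d\tau=o(1)$. So these $r_{ik}$ change by $o(1)$.

An unmatched head satisfies $U_k'=F\Lambda_k^\top+o(1)$ and $\Lambda_k'=U_k^\top F+o(1)$, by (8) and Lemma 3. By (16) and Grönwall's inequality, (15) continues to hold until $\hat\tau$, with the stage-$p$ equations extended beyond $\tau_{p+1}$ if necessary. Then (6) gives
$$r_{ik}=1-\phi_jb_{jk}+o(1)\qquad(i\in I(j)).$$
Positivity of $r_{ik}$ forces a firing by time $\tau_{p+1}+o(1)$. The strict inequalities in the limit system show that it occurs at time $\tau_{p+1}+o(1)$, and that the pair is $(j_{p+1},k_{p+1})$. They also give (b), and (c) has just been shown.

For (R2), only the bound on $\rho$ remains. By (16) and monotonicity of $\rho$, we have $\rho(\hat\tau_{p+1})\le(1+o(1))\gamma_p=O(m_{j_{p+1}})$. This completes the induction.

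*The conclusions.* We have $dt=\sqrt{nT/\eta}\;d\tau/\rho$ and $\hat\tau_1-\tau_0=\frac12\log(T/n)+O(1)$. Lemma 2 and (16) therefore give the plateau lengths and the training losses. The test loss is $\mathcal R+d\nu^2/2$. It is $(1+o(1))\hat{\mathcal L}$ on the first plateau by Lemma 2 and (8), and on the later ones by Lemma 3.

Finally, apply Lemma 5 with $p=J$, and let $t_*$ correspond to $\tau_*$. Group $J$ has fired, so $\rho=O(m_J)$. Hence $G_i-P_i=o(m_J)$ on the first $J$ groups. All other positions contribute $o(m_J^2)$ to the risk. The claims on attention follow from (8), (b), Lemma 3 and $w_i=\Theta(1)$. ∎

### B.6 The End of Training

**Proof of Theorem 4.** The hypotheses of Theorem 3 hold, and we keep the notation of its proof.

*The residual is $o(\epsilon)$ at $\tau_*$.* This is clear in the first case of Lemma 5, so consider the second. Now $\kappa_j^p=0$ for $j=0$ and for $j>J$. By Lemma 2 and (16), there are bounded $d\times d$ matrices $C_{jk}$ such that, at $\tau_*$,
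$$\Lambda_k=\sum_{j=1}^JC_{jk}\sum_{i\in I(j)}\mathbf X_i+o(1).$$
For $j=j_p$ and $i\in I(j)$, put
$$A_j=O_j-\frac\epsilon{m_j}\sum_kU_kC_{jk},\qquad \Delta_i=A_j-w_iU_{k_p}.$$
The noise, the weaker groups and the unfired pairs each contribute $o(\epsilon)$ to (9). So, for some $\omega\to0$,
$$E=\sum_{j=1}^J\sum_{i\in I(j)}m_j\Delta_i\mathbf X_i+O(\omega\epsilon).$$
By (C1), $F\mathbf X_i^\top-m_j\Delta_i/\rho=O(\zeta+\omega\epsilon/\rho)$. Applying (11) with $A=A_j$ gives
$$\sqrt d=\|F\|\le C\omega\epsilon/\rho+o(1).$$
Thus $\rho(\tau_*)=o(\epsilon)$.

*The clock stops.* Extend the interval past $\tau_*$ by $\delta=\sqrt{\rho(\tau_*)/\epsilon}=o(1)$, cutting it at $\tau_\infty$. It remains regular by Lemma 5. On the added part, (10) gives $G_i-P_i=O(\epsilon)$ for $i\in W$. Hence, for $i\in I(j_p)$,
$$U_{k_p}=(O_{j_p}+o(1))/w_i,\qquad w_i=\Theta(1).\tag{17}$$
Take $k=k_1$. Since $O_{j_1}$ is an orthogonal matrix, $\|U_k^\top F\|\ge c$. By (C2) and (C3),
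$$\sum_{i\notin W}(g_{ik}-\bar g_k)^2\ \ge\ \sum_{i\notin W}g_{ik}^2-\frac{\big(\sum_{i\notin W}g_{ik}\big)^2}{T-|W|}\ \ge\ \Big((1-o(1))\frac Tn-C\Big)\|U_k^\top F\|^2 .$$
These positions have $Ts_{ik}=1+o(1)$, so (5) gives $\rho'\le-c\epsilon$. The clock must therefore stop within time $\rho(\tau_*)/(c\epsilon)=\delta^2/c<\delta$.

Thus the regular interval covers all $t\ge t_*$, and $\hat{\mathcal L}(t)\to0$. The reciprocal weights change by $o(1)$ during this period. Together with (17), this shows that part 3 of Theorem 3 persists.

*The final risk.* By (9), (C1) and Lemma 3, for all $t\ge t_*$,
$$2\mathcal R=\epsilon^2\Big(\Big\|\sum_kU_k\Lambda_k\Big\|^2+o(1)\Big).$$
The norm is $O(1)$. To bound it from below, fix $i\in I(j_1)$. At $\hat\tau_1$, Lemma 2 gives $\Lambda_k\mathbf X_i^\top=\phi\,\Gamma_k^\top O_{j_1}+o(1)$ for every $k$, where $\phi=\phi_{j_1}(\tau_1)>0$. By (16), this matrix changes by $o(1)$ afterwards. Hence
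$$\Big\langle\sum_kU_k\Lambda_k\mathbf X_i^\top,\ O_{j_1}\Big\rangle=\phi\sum_k\langle U_k,\Gamma_k\rangle+o(1).$$
Every term of the last sum is bounded below by a positive constant. For unmatched heads, this follows from (15) and $U_k'=O(1)$. For matched heads, it follows from (17) and $b_{j_pk_p}>0$. Therefore $\mathcal R=\Theta(\epsilon^2)$. ∎
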